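\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Tsub}{T^{\mathrm{sub}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{A Second-moment Proof of the Detection Delay Formula\\ for Multi-rank Subspace-CUSUM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Multi-rank Subspace-CUSUM (MRS-C) procedure of Lee et al., which monitors a Gaussian stream for a low-rank covariance spike. We give a short, self-contained proof of their asymptotic formula for the expected detection delay (EDD), and of their efficiency bound relative to the oracle CUSUM. Estimating the subspace from a window of length $w$ perturbs each increment by a term with dependence range $w$ and variance $O(1/w)$. These two factors cancel in Kingman's bound for the maximum of a random walk. The statistic is therefore trapped between two straight lines, from which the delay can be read off. The proof needs no eigenvector limit theorem, exponential concentration inequality, or overshoot estimate. It also gives an explicit remainder and allows repeated spike strengths.
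\end{abstract}

\section{INTRODUCTION}

When the sensors of an array or the agents of a swarm begin to act together, the variance of the observations rises along a few directions. A monitoring system should report this quickly, although it does not know the directions in advance.

The \emph{spiked covariance} model \citep{johnstone} is a standard description of such a change. For this model, \citet{lee} introduced the Multi-rank Subspace-CUSUM (MRS-C) procedure, which learns the directions from a sliding window and accumulates the energy found along them. Their main result (Theorem~4.6 there) gives the asymptotic expected detection delay (EDD) at a prescribed average run length (ARL). From it they derive the efficiency of MRS-C relative to an oracle (Theorem~4.8 there). The difficulty is that overlapping windows make the increments dependent, over a range that grows with the ARL.

This paper makes the following contributions.
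\begin{itemize}
\item We prove both sides of the EDD formula from one pathwise inequality, using only the means and variances of the two parts of each increment.
\item We obtain an explicit remainder, which yields the $O(1/\sqrt{\log\gamma})$ rate in the efficiency theorem at ARL $\gamma$.
\item We drop the requirements that the spike strengths be distinct and that the window length be of order $\sqrt{\log\gamma}$ in the EDD formula, at no cost in length.
\end{itemize}

The original proof expands each sample eigenvector using a central limit theorem. It then builds a Bernstein-type inequality for dependent Gaussian quadratic forms, and bounds the delay from below by a union bound over intervals and from above by a separate restart argument. The threshold calibration is quoted from the theory of reflected random walks. Here the expansion is replaced by one chain of trace inequalities (Lemma~\ref{lem:post}). The concentration inequality, union bound and post-change restart argument are all replaced by Lemma~\ref{lem:delay}. We also prove the calibration (Lemma~\ref{lem:arl}), so that no result of renewal theory or matrix perturbation theory is assumed.

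\subsection{Related Work}

The CUSUM rule is due to \citet{page}, and its optimality to \citet{lorden} and \citet{moustakides}. \citet{xmx18} and \citet{xxm20} developed the rank-one Subspace-CUSUM with a delayed window. Rescaling such an increment into a log-likelihood ratio is a device from this line of work; see also \citet{zhang}. From \citet{lee} we keep the observation that the pre-change increments are exactly independent, and we repeat its short proof.

Dependent increments are often handled by renewal arguments. \citet{janson} studied first passage times for stationary sequences with a fixed dependence range. For a growing range, \citet{xmx23} bounded the delay of window-limited CUSUM from above by combining a Wald identity with new overshoot estimates, and \citet{liang} gave a nonparametric analogue. Those upper bounds are matched by the universal information lower bound. For MRS-C with unequal spikes the information bound is too small by a constant factor, so the EDD formula needs a lower bound of its own.

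Our individual tools are classical. The maximal inequality \eqref{eq:kingman} and its moment proof are due to \citet{kingman}. Splitting a locally dependent sum into residue classes goes back at least to \citet{hoeffding}, and \citet{lee} use it for moment generating functions. Linear envelopes are common in queueing theory \citep{chang}, and nonlinear renewal theory treats a statistic as a perturbed random walk \citep{woodroofe}. The chain \eqref{eq:chain} is the curvature argument of \citet[Lemma~4.2]{vulei} and \citet[Proposition~2.2]{reisswahl}. Lemma~\ref{lem:arl} is a weak form of the classical ARL asymptotics, proved by standard arguments; its lower bound is due to \citet{lorden}. Our contribution is to combine these tools so that the residue-class split is applied only to the estimation error, where it loses only a constant factor.

\section{PROBLEM SETUP}

We observe independent vectors $x_1,x_2,\ldots\in\mathbb R^k$. Under $\P_\infty$ no change occurs, and under $\P_0$ the change precedes the first observation:
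\[
\P_\infty:\ x_t\sim N(0,\sigma^2I_k),
\qquad
\P_0:\ x_t\sim N(0,\Sigma),\quad
\Sigma=\sigma^2\Big(I_k+\sum_{i=1}^d\rho_iu_iu_i^T\Big).
\]
Here $u_1,\ldots,u_d$ are unknown orthonormal vectors, and $\rho_1\ge\cdots\ge\rho_d>0$ are the signal-to-noise ratios, with average $\bar\rho$. We write $P=\sum_{i\le d}u_iu_i^T$ for the projection onto the signal subspace, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The ARL of a stopping time $T$ is $\E_\infty[T]$, and its EDD is $\E_0[T]$.

\section{CUSUM PROCEDURES}

Both procedures below are instances of one recursion. Given increments $\ell_1,\ell_2,\ldots$ and a threshold $h>0$, let $L_0=W_0=0$ and, for $n\ge1$,
\begin{equation}\label{eq:cusum}
L_n=\sum_{t=1}^n\ell_t,\qquad
W_n=(W_{n-1})^++\ell_n=\max_{0\le j<n}(L_n-L_j).
\end{equation}
The passage time is $\nu_h=\inf\{n\ge1:W_n\ge h\}$.

\subsection{Oracle Benchmark}

Let $f_\infty$ and $f_0$ be the densities of $x_t$ before and after the change. The Exact CUSUM $T_C$ is the passage time for $\ell_t=\log(f_0/f_\infty)(x_t)$. Under $\P_0$ these increments have finite variance, and their mean is the Gaussian Kullback--Leibler divergence
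\[
\Ic_0=\frac12\sum_{i=1}^d[\rho_i-\log(1+\rho_i)].
\]

\subsection{MRS-C Procedure}

Fix a window length $w\ge d$. Let $\hat P_t$ be the projection onto the span of the $d$ leading eigenvectors of $\hat\Sigma_t=w^{-1}\sum_{s=t+1}^{t+w}x_sx_s^T$. This window excludes $x_t$, so $\hat P_t$ and $x_t$ are independent. For a drift $\Delta$ and a threshold $b$, MRS-C starts from $S_0=0$ and uses
\[
Z_t=x_t^T\hat P_tx_t,\qquad
S_t=(S_{t-1})^++Z_t-\Delta,\qquad
\Tsub=\inf\{t\ge1:S_t\ge b\}+w.
\]
As in \citet{lee}, we take
\begin{equation}\label{eq:drift}
\Delta=\frac{d\sigma^2}{1-d/A}\log\frac Ad,
\qquad
A=\sum_{i=1}^d(1+\rho_i)\Big(1-\frac{k-d}{w\rho_i}\Big).
\end{equation}

\section{THEORETICAL ANALYSIS}\label{sec:analysis}

We first describe the increments in the two regimes, and then state the delay and efficiency theorems. The proofs are in Appendix~\ref{app:proofs}. The following is assumed throughout.

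\begin{assumption}
The parameters $k$, $d$, $\sigma^2$ and $\rho_1\ge\cdots\ge\rho_d>0$ are fixed. Implied constants may depend on them, but not on $w$ or on the ARL.
\end{assumption}

This is the fixed-dimension setting of \citet{lee}, except that ties among the $\rho_i$ are allowed.

\subsection{Increments Before and After the Change}\label{sec:increments}

Put $D=A-d(1+\log(A/d))$. As $w\to\infty$,
\begin{equation}\label{eq:limits}
\begin{aligned}
A&=A_\infty+O(1/w), & A_\infty&=d(1+\bar\rho)>d,\\
D&=D_\infty+O(1/w), & D_\infty&=d[\bar\rho-\log(1+\bar\rho)]>0.
\end{aligned}
\end{equation}
For large $w$ the factor $\delta=(1-d/A)/(2\sigma^2)$ is therefore positive and bounded. Multiplying $S_t$ by $\delta$ puts MRS-C in the form \eqref{eq:cusum}:
\begin{equation}\label{eq:rescale}
\Tsub=\nu_h+w,\qquad h=\delta b,\qquad
\ell_t=\delta(Z_t-\Delta)=\Big(1-\frac dA\Big)\frac{Z_t}{2\sigma^2}-\frac d2\log\frac Ad.
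\end{equation}

\paragraph*{Pre-change increment.}
Under $\P_\infty$, condition on $x_{t+1},x_{t+2},\ldots$. This fixes $\hat P_t$ and all of $Z_{t+1},Z_{t+2},\ldots$, while $Z_t/\sigma^2$ has the $\chi^2_d$ law whatever $\hat P_t$ is. Hence the variables $Z_t/\sigma^2$ are i.i.d.\ $\chi^2_d$. The density ratio of $a\chi^2_d$ to $\chi^2_d$ at $z$ is $a^{-d/2}e^{(1-1/a)z/2}$. So $\ell_t$ is the log-likelihood ratio of $(A/d)\chi^2_d$ to $\chi^2_d$, evaluated at $Z_t/\sigma^2$. Under the law $(A/d)\chi^2_d$, this log-likelihood ratio has mean $D/2$ and variance $(A-d)^2/(2d)$.

\paragraph*{Post-change increment.}
Under $\P_0$, we separate the energy in the true subspace from the estimation error:
\begin{equation}\label{eq:split}
Z_t=x_t^TPx_t+R_t,\qquad R_t=x_t^T(\hat P_t-P)x_t.
\end{equation}
The terms $x_t^TPx_t$ are i.i.d.\ with mean $\sigma^2A_\infty$ and a finite variance that does not involve $w$. The error is small in the following sense.

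\begin{lem}[Estimation error]\label{lem:post}
$\E_0[R_t]=O(1/w)$ and $\E_0[R_t^2]=O(1/w)$.
\end{lem}

\subsection{Asymptotic EDD and Efficiency}

The errors $R_t$ are dependent, but only locally.

\begin{defn}[$w$-dependence]
A sequence $(\eta_t)_{t\ge1}$ is $w$-dependent if $(\eta_t)_{t\le j}$ is independent of $(\eta_t)_{t>j+w}$ for each $j$.
\end{defn}

Since $R_t$ is a fixed function of $(x_t,\ldots,x_{t+w})$, the $R_t$ are identically distributed and $w$-dependent under $\P_0$. We can now state the main result. The case $w\asymp\sqrt{\log\gamma}$ contains Theorem~4.6 of \citet{lee}.

\begin{thm}[Asymptotic EDD]\label{thm:edd}
Let $\gamma\to\infty$ and $w\to\infty$ with $w\le\gamma/2$, and choose $\Delta$ by \eqref{eq:drift}.
\begin{enumerate}
\item[(i)] For any threshold of the form $b=2\sigma^2(1+o(1))\log\gamma/(1-d/A)$,
\[
\E_0[\Tsub]=\frac{2(1+o(1))\log\gamma}{A-d(1+\log(A/d))}+w.
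\]
\item[(ii)] For large $\gamma$ there is a threshold with $\E_\infty[\Tsub]=\gamma$. Every such threshold has the form in (i). More precisely,
\begin{align}
b&=\frac{2\sigma^2}{1-d/A}\Big(\log\gamma+O\big(\sqrt{\log\gamma}\big)\Big),\label{eq:b}\\
\E_0[\Tsub]&=\frac{2\log\gamma}{A-d(1+\log(A/d))}+w+O\Big(\sqrt{\log\gamma}+\frac{\log\gamma}{w}\Big).\label{eq:edd}
\end{align}
\end{enumerate}
\end{thm}

The idea is as follows. If the increments have mean $\mu>0$, then $W_n$ lies, for all $n$ at once, between two lines with slopes $\mu\pm\eps$ and random intercepts. Kingman's inequality bounds the expected intercepts. The independent part of \eqref{eq:split} contributes $O(1/\eps)$. The error part splits into $w+1$ i.i.d.\ subsequences, each contributing $O(1/(w\eps))$, so its total is $O(1/\eps)$ as well. With $\eps=h^{-1/2}$, both lines reach level $h$ at expected time $h/\mu+O(\sqrt h)$.

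The same reasoning applies to the oracle and gives Theorem~4.8 of \citet{lee}.

\begin{thm}[Oracle-relative efficiency]\label{thm:eff}
Let $\gamma\to\infty$ and $w\asymp\sqrt{\log\gamma}$, choose $\Delta$ by \eqref{eq:drift}, and calibrate both $\Tsub$ and $T_C$ to ARL $\gamma$. Then
\[
\frac{\E_0[\Tsub]}{\E_0[T_C]}=\Kc+O\Big(\frac1{\sqrt{\log\gamma}}\Big),
\qquad
\Kc=\frac{\bar\rho-d^{-1}\sum_{i=1}^d\log(1+\rho_i)}{\bar\rho-\log(1+\bar\rho)}.
\]
Moreover $\Kc\ge1$, with equality exactly when $\rho_1=\cdots=\rho_d$.
\end{thm}

\begin{remark}[Role of the remainder]
The rate in Theorem~\ref{thm:eff} does not follow from a $1+o(1)$ statement alone, and \eqref{eq:edd} supplies what is needed. When $w\asymp\sqrt{\log\gamma}$, our remainder has the same order as $w$. Thus the window in Corollary~4.7 of \citet{lee} remains, as it is stated there, a minimizer of the leading-order formula. We make no claim that its constant is optimal for the exact EDD.
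\end{remark}

\section{CONCLUSION}

The delay formula for MRS-C follows from a variance bound on the subspace error, a pair of linear envelopes, and the calibration of an ordinary CUSUM. The overlap of the windows is harmless because the dependence range multiplied by the variance of the dependent part stays bounded. Lemma~\ref{lem:delay} involves neither Gaussian data nor subspaces, so it applies to any plug-in CUSUM whose increments split in this way.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{PROOFS}\label{app:proofs}

Dividing $x_t$ by $\sigma$, and $b$ and $\Delta$ by $\sigma^2$, we may assume that $\sigma^2=1$.

\begin{proof}[Proof of Lemma~\ref{lem:post}]
Write $H=\hat P_t-P$ and $B=\hat\Sigma_t-\Sigma$. Both projections have rank $d$, so $\tr H=0$ and $\|H\|^2=2\sum_{i\le d}(1-u_i^T\hat P_tu_i)$, a sum of nonnegative terms. Also $\tr(\hat\Sigma_tH)\ge0$, because $\hat P_t$ maximizes $\tr(\hat\Sigma_t\Pi)$ over rank-$d$ orthogonal projections $\Pi$. Therefore
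\begin{equation}\label{eq:chain}
\frac{\rho_d}2\|H\|^2\le\sum_{i=1}^d\rho_i(1-u_i^T\hat P_tu_i)=-\tr(\Sigma H)\le\tr(BH)\le\|B\|\,\|H\|.
\end{equation}
This gives $\|H\|\le2\|B\|/\rho_d$, and then $|\tr(\Sigma H)|\le2\|B\|^2/\rho_d$. As $B$ is an average of $w$ centered i.i.d.\ matrices, $\E_0\|B\|^2\le\E_0\|x_1\|^4/w$. Since $x_t$ is independent of $H$,
\[
\E_0[R_t]=\E_0\tr(\Sigma H)=O(1/w),\qquad
\E_0[R_t^2]\le\E_0\|x_t\|^4\;\E_0\|H\|^2=O(1/w).\qedhere
\]
\end{proof}

The theorems rest on two lemmas about the recursion \eqref{eq:cusum}. The first uses the inequality of \citet{kingman}: if $X_1,X_2,\ldots$ are i.i.d.\ with mean $-a<0$ and variance $s^2<\infty$, then
\begin{equation}\label{eq:kingman}
\E\sup_{n\ge0}\sum_{t=1}^nX_t\le\frac{s^2}{2a}.
\end{equation}
We recall its proof. Let $Q_n=\max_{0\le j\le n}\sum_{t\le j}X_t$ and $Y=Q_n+X_{n+1}$. Splitting off the first step of the walk shows that $Q_{n+1}$ has the law of $Y^+$. Since $Q_{n+1}\ge Q_n\ge0$, we get $\E(Y^+)^2\ge\E Q_n^2$ and $\E Y^-=\E Y^+-\E Y\ge a$. Hence
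\[
\E Q_n^2+a^2\le\E(Y^+)^2+\E(Y^-)^2=\E Y^2=\E Q_n^2-2a\,\E Q_n+a^2+s^2.
\]
So $\E Q_n\le s^2/(2a)$, and \eqref{eq:kingman} follows by monotone convergence.

\begin{lem}[Passage time under positive drift]\label{lem:delay}
Let $\ell_t=\mu+\xi_t+\eta_t$, where the $\xi_t$ are centered and i.i.d., and the $\eta_t$ are centered, identically distributed and $w$-dependent. The two sequences may depend on each other. Suppose $v=\E\xi_1^2+(w+1)\E\eta_1^2$ is finite. Then for $h>0$ and $0<\eps<\mu$,
\[
\frac{h-2v/\eps}{\mu+\eps}\le\E[\nu_h]\le1+\frac{h+v/\eps}{\mu-\eps}.
\]
In particular, $\E[\nu_h]=h/\mu+O(\sqrt h)$ as $h\to\infty$, uniformly while $v$ and $1/\mu$ stay bounded.
\end{lem}

\begin{proof}
For each sign, let $M_\pm\ge0$ be the supremum over $n\ge0$ of
\[
\pm(L_n-n\mu)-n\eps
=\sum_{t\le n}\Big(\pm\xi_t-\frac\eps2\Big)
+\sum_{r=0}^{w}\ \sum_{\substack{t\le n\\ t\equiv r\ (\mathrm{mod}\ w+1)}}\Big(\pm\eta_t-\frac\eps2\Big).
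\]
Each of the $w+2$ sums over $t$ has i.i.d.\ terms with mean $-\eps/2$. Bounding each by its own supremum and applying \eqref{eq:kingman} gives $\E M_\pm\le v/\eps$.

By definition, $(\mu-\eps)n-M_-\le L_n\le(\mu+\eps)n+M_+$ for all $n\ge0$. In particular $-L_j\le M_-$ for all $j$, so \eqref{eq:cusum} gives $L_n\le W_n\le L_n+M_-$. Thus
\begin{equation}\label{eq:lines}
(\mu-\eps)n-M_-\le W_n\le(\mu+\eps)n+M_++M_-\qquad\text{for all }n\ge0.
\end{equation}
The left inequality shows that $\nu_h<\infty$ almost surely. Since $W_{\nu_h-1}<h\le W_{\nu_h}$, \eqref{eq:lines} yields
\[
(\mu-\eps)(\nu_h-1)-M_-<h\le(\mu+\eps)\nu_h+M_++M_-.
\]
Taking expectations proves both bounds. For the last claim, set $\eps=h^{-1/2}$.
\end{proof}

\begin{lem}[Calibration]\label{lem:arl}
Let $f$ and $g$ be densities of mutually absolutely continuous laws, let $z_1,z_2,\ldots$ be i.i.d., and put $\ell_t=\log(g/f)(z_t)$. Suppose that under $g$ the increment has mean $\Ic>0$ and variance $s^2<\infty$. Then for $h\ge1$,
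\[
h\le\log\E_f[\nu_h]\le h+O(\sqrt h),
\]
uniformly while $\Ic$, $1/\Ic$ and $s$ stay bounded.
\end{lem}

\begin{proof}
Let $m$ be the least positive integer with $m\Ic-2s\sqrt m\ge h$, so that $m\Ic=h+O(\sqrt h)$. The event $G=\{|L_m-m\Ic|\le2s\sqrt m\}$ has $\P_g(G)\ge3/4$ by Chebyshev's inequality. Hence
\[
p:=\P_f(L_m\ge h)\ge\P_f(G)=\E_g[e^{-L_m};G]\ge\tfrac34e^{-m\Ic-2s\sqrt m}.
\]
Cut time into blocks of length $m$. The alarm sounds by the end of the first block whose increments sum to at least $h$, so $\E_f[\nu_h]\le m/p\le e^{h+O(\sqrt h)}$.

For the lower bound, $\E_fe^{\ell_n}=1$ and $e^{y^+}\le e^y+1$ show that $(e^{W_n}-n)_{n\ge1}$ is a supermartingale under $f$ with initial mean zero. Stopping at $\nu_h\wedge n$ gives $e^h\,\P_f(\nu_h\le n)\le\E_f[\nu_h]$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edd}]
We use the form \eqref{eq:rescale}. Under $\P_0$, \eqref{eq:split} gives $\ell_t=\mu+\xi_t+\eta_t$ with
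\[
\xi_t=\delta(x_t^TPx_t-A_\infty),\qquad
\eta_t=\delta(R_t-\E_0R_t),\qquad
\mu=\delta(A_\infty+\E_0R_t-\Delta).
\]
By Lemma~\ref{lem:post} and \eqref{eq:limits},
\[
v=O(1)+(w+1)\,O(1/w)=O(1),\qquad
\mu=\delta(A-\Delta)+O(1/w)=D/2+O(1/w).
\]
As $D\to D_\infty>0$, Lemma~\ref{lem:delay} shows that, whenever $h,w\to\infty$,
\begin{equation}\label{eq:master}
\E_0[\Tsub]=\frac{2h}D+w+O\Big(\sqrt h+\frac hw\Big).
\end{equation}
In (i) we have $h=\delta b=(1+o(1))\log\gamma$, and the claim follows.

For (ii), Section~\ref{sec:increments} shows that Lemma~\ref{lem:arl} applies under $\P_\infty$, uniformly in large $w$, with $z_t=Z_t$ and with $f,g$ the densities of $\chi^2_d$ and $(A/d)\chi^2_d$. So the nondecreasing function $h\mapsto\E_\infty[\nu_h]$ is finite, is $O(1)$ at $h=1$, and tends to infinity. It is continuous by dominated convergence, because $W_1,W_2,\ldots$ have no atoms. Hence for large $\gamma$ the equation $\E_\infty[\nu_h]=\gamma-w$ has a solution, and all solutions exceed $1$. Since $\gamma/2\le\gamma-w\le\gamma$, Lemma~\ref{lem:arl} gives $h=\log\gamma+O(\sqrt{\log\gamma})$. This is \eqref{eq:b}, and substituting it into \eqref{eq:master} gives \eqref{eq:edd}.
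\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Lemma~\ref{lem:arl} with $(f,g)=(f_\infty,f_0)$ shows in the same way that the threshold of $T_C$ is $\log\gamma+O(\sqrt{\log\gamma})$. Apply Lemma~\ref{lem:delay} with $\eta_t=0$ to $T_C$, and \eqref{eq:edd} and \eqref{eq:limits} to $\Tsub$:
\[
\E_0[T_C]=\frac{\log\gamma}{\Ic_0}+O\big(\sqrt{\log\gamma}\big),\qquad
\E_0[\Tsub]=\frac{2\log\gamma}{D_\infty}+O\big(\sqrt{\log\gamma}\big).
\]
Dividing gives the stated ratio, since $2\Ic_0/D_\infty=\Kc$. The last assertion is Jensen's inequality for the strictly concave function $\log(1+\rho)$.
\end{proof}

\begin{remark}[The coefficient of $1/w$]
The proofs above are complete without the exact $1/w$ term of $\E_0[Z_t]$. That term explains the choice of $A$, and it too follows quickly from \eqref{eq:chain}. Extend $u_1,\ldots,u_d$ to an orthonormal basis and take matrix entries in it. For $i\le d<j$, the $(i,j)$ entry of $\hat\Sigma_t\hat P_t=\hat P_t\hat\Sigma_t$ reads
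\[
\rho_iH_{ij}=B_{ij}+(HB-BH)_{ij}=B_{ij}+O(\|B\|^2).
\]
For $i,j\le d$, we have $H_{ij}=-(Hu_i)^T(Hu_j)=O(\|B\|^2)$. Hence
\[
-\tr(\Sigma H)=\sum_{i\le d}\rho_i\|Hu_i\|^2=\sum_{i\le d<j}\frac{B_{ij}^2}{\rho_i}+O\big(\|B\|^3+\|B\|^4\big).
\]
Here $\E_0B_{ij}^2=(1+\rho_i)/w$ and $\E_0\|B\|^4=O(w^{-2})$. In the original units, $\E_0[Z_t]=\sigma^2A+O(w^{-3/2})$. This recovers Lemma~4.3 of \citet{lee}, with ties allowed. The corresponding limit in distribution is in \citet[Proposition~2.14]{reisswahl}.
\end{remark}

\end{document}
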